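# Models Are Harder than Policies: The Complexity of Learning Valid Dynamics in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares estimate of the dynamics of a linear Markov Decision Process (MDP) can assign negative probabilities. Cassel and Rosenberg (2024) identified this as the reason that tabular arguments break down in linear MDPs. We determine the computational cost of removing the defect. Assuming one-way functions, a valid model that supports planning in two-action linear MDPs can be learned in polynomial time *if and only if* low-weight halfspaces can be agnostically learned in polynomial time. Under the Learning Parity with Noise assumption there is therefore no efficient model learner, although near-optimal policies for all linear losses can be learned efficiently. The hardness extends to value-equivalent latent models, to simulators, and to signed models of $\ell_1$ norm $d^{1/2-\alpha}$, where $d$ is the dimension and $\alpha>0$. The exponent $1/2$ is tight, since least squares attains $\widetilde O(\sqrt d)$.

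## 1 Introduction

Model-based Reinforcement Learning (RL) fits a transition model to experience and then plans in it, possibly for many different tasks. In tabular MDPs the empirical model is easy to compute and yields minimax optimal guarantees (Azar et al., 2017). In linear MDPs (Jin et al., 2020) its place is taken by a least-squares estimate, which is only a signed measure.

Cassel and Rosenberg (2024, Section 3) list three consequences. The tabular proof of optimism fails, finding the best policy of the estimated model appears hard, and errors may grow exponentially with the horizon. They report knowing no clipping-free remedy for all three, and they introduce a contraction mechanism that keeps the signed estimate under control. The direct remedy would be an estimator that returns actual probabilities, which would make every planner for known MDPs available in linear MDPs.

We show that, under a standard assumption, no efficient estimator of this kind exists. We do not ask the model to be close to the truth in total variation, only to be useful. We treat three meanings of usefulness:

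1. **Planning.** The optimal policy of the model should be near-optimal for a linear loss that is revealed later. Learning such a model is equivalent to agnostically learning halfspaces, a central hard problem of learning theory.
2. **Value equivalence.** The model may invent its own latent states and need only reproduce Bellman backups. This is equivalent to the same problem.
3. **Simulation.** The model may be any interactive program and need only reproduce the values of linear policies from the initial state. This is hard under Learning Parity with Noise (LPN).

A signed model handles all three kinds of task in polynomial time, so the difficulty comes entirely from forbidding negative weights. The lower bounds hold with two actions and horizon three. They rest on a tracing argument: a signed model can account for all features at once, whereas a valid model must reveal which features drive the dynamics.

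### 1.1 Related work

**Learning policies in linear MDPs.** Efficient algorithms are known for regret minimization (Jin et al., 2020), reward-free exploration (Wang et al., 2020), and adversarial losses with full information (Sherman et al., 2023; Cassel and Rosenberg, 2024) or bandit feedback (Liu et al., 2026; Kulkarni et al., 2026). Their guarantees concern policies rather than models.

**Learning models in linear MDPs.** Signed models are known as pseudo-MDPs (Yao et al., 2014). Cui and Yang (2020) obtain a valid model under an anchor-state assumption. Without it, they show that their particular estimator can be invalid and that value iteration in it still works. Golowich et al. (2023) efficiently compute *emulators*, which impose nonnegativity and preserve the backups of a restricted family of functions. They ask whether emulators lead to further model-based algorithms. Our results give a barrier at the minimum of two linear functions.

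**Model-based versus model-free RL.** The separations of Sun et al. (2019) and Zhu et al. (2023) favor models. Letcher et al. (2026) study the recovery of a model from Q-values, which by our results cannot be done efficiently in linear MDPs. Cryptographic lower bounds for RL (Golowich et al., 2024; Rohatgi and Foster, 2025) concern classes in which RL itself is hard. Value equivalence is due to Grimm et al. (2020).

**Techniques from elsewhere.** Dwork et al. (2009) used signatures to show that private synthetic data is hard to generate. Ullman and Vadhan (2011) enforced signature verification through simple statistics. We borrow both devices. Our converse uses the multiplicative-weights method behind dense model theorems (Reingold et al., 2008) and query release by agnostic learning (Gupta et al., 2011). The tracing reduction and the equivalence are, to our knowledge, new.

## 2 Problem setup

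**Linear MDP.** An episodic MDP has finite sets $\mathcal X$ and $\mathcal A$ of states and actions, horizon $H$, initial state $x_1$, and kernels $P_h$ for $h<H$. It is linear if $P_h(x'\mid x,a)=\phi(x,a)^\top\psi_h(x')$, where $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ is known, $\|\phi\|\le1$, and $\|\sum_{x'}|\psi_h(x')|\|\le\sqrt d$. A *linear loss* has the form $\ell_h=\phi^\top\theta_h\in[0,1]$ with $\|\theta_h\|\le\sqrt d$.

**Policy and value.** Given a loss, $V_h^\pi$ is the expected loss-to-go of policy $\pi$, and $V_h^\star,Q_h^\star$ are the optimal value functions. A *linear policy* minimizes $\phi(x,a)^\top w_h$ over $a$, with a fixed rule for ties.

**Models.** A *model* is a randomized circuit that maps $(h,x,a)$ to a state $x'$ and a weight $\omega$. It defines the signed kernel $\hat P_hV(x,a)=\mathbb E[\omega V(x')]$.

- It has *mass* $c$ if always $|\omega|\le c$.
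- It is *valid* if $\omega\in\{0,1\}$, so that $\hat P$ is a sub-probability kernel.
- It is *listed* if it comes with an explicit list of the states it can output.

Explicit signed weights of $\ell_1$ norm $c$ give a listed model of mass $c$ by importance sampling. The *plug-in policy* for a loss is greedy with respect to
$$\hat Q_H=\ell_H,\qquad \hat Q_h=\ell_h+\hat P_h\hat V_{h+1},\qquad \hat V_h(x)=\min_a\hat Q_h(x,a).$$
In a valid model it is an optimal policy.

**Interaction protocol and goals.** States are bit strings, and $\phi$ is given as a circuit. A learner plays episodes without seeing losses and then outputs an object. With *generative access* it may also sample any $P_h(\cdot\mid x,a)$. There are three goals.

1. *Planning.* The output is a model and a task is a linear loss. The plug-in policy $\hat\pi$ must satisfy $V_1^{\hat\pi}(x_1)\le V_1^\star(x_1)+\epsilon$.
2. *Value equivalence.* The output is a randomized circuit mapping $(h,x,a)$ to a *latent state*, meaning any tuple $(\phi'_{a'})_{a'\in\mathcal A}$ of vectors in the unit ball. A task is a step $h$, a policy $\pi$ and a vector $\|w\|\le1$. With $V_w(x)=\min_a\phi(x,a)^\top w$, we require
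$$\mathbb E_\pi\Big|\mathbb E\big[\min_{a'}w^\top\phi'_{a'}\mid x_h,a_h\big]-P_hV_w(x_h,a_h)\Big|\le\epsilon .$$
3. *Simulation.* The output is a randomized circuit with memory that starts at $x_1$ and answers each action with a state. A task is a linear loss and a linear policy. The expected total loss in the simulator must be within $\epsilon$ of the true one.

A learner is *efficient* for a goal if it succeeds with probability $1-\delta$ for each linear MDP and each task, in time polynomial in $d,H,|\mathcal A|,1/\epsilon,1/\delta$ and the circuit size of $\phi$. We disregard exponentially small errors from finite-precision arithmetic and sampling.

**Halfspaces.** The *weight* of an integer affine form $L$ is the sum of the absolute values of its coefficients, including the constant. Let
$$f_L=|L|-|L-1|,\tag{1}$$
which is $1$ where $L\ge1$ and $-1$ elsewhere. Let $\mathcal H_n$ consist of the functions $\pm f_L$ on $\{0,1\}^n$ with $L$ of weight at most $n$.

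We say that *halfspaces are agnostically learnable* if some $\mathrm{poly}(n)$-time algorithm does the following. Given samples $(u,\sigma)$ from any distribution on $\{0,1\}^n\times\{\pm1\}$, it outputs with probability $2/3$ a $\pm1$-valued circuit $g$ with
$$\mathbb E[\sigma g(u)]\ge\max_{f\in\mathcal H_n}\mathbb E[\sigma f(u)]-1/n .$$
By padding, this covers any polynomial weight and accuracy.

**Assumptions.** Security is always against polynomial-size circuits. The *LPN assumption* says that, for uniform $s\in\{0,1\}^{n-1}$, polynomially many samples $(u,\langle s,u\rangle+e \bmod 2)$ are indistinguishable from uniform. Here $u$ is uniform and $e\sim\mathrm{Ber}(1/4)$. LPN implies one-way functions (Blum et al., 1993).

**Notation.** For a signed measure $\nu$ we write $\nu V=\sum_x\nu(x)V(x)$. The point mass at $y$ is $\delta_y$, and $\|v\|_M=\sqrt{v^\top Mv}$.

## 3 The role of negative probabilities

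Suppose that a state is a uniform vector $z\in\{\pm1\}^m$ and the next state is drawn from $\mu_{z_i}$. The coordinate $i$ and the distributions $\mu_+,\mu_-$ are unknown. Given transitions $(z^\tau,y^\tau)_{\tau\le K}$, least squares with the population covariance returns
$$\hat P(\cdot\mid z)=\frac1K\sum_{\tau\le K}\big(1+\langle z,z^\tau\rangle\big)\,\delta_{y^\tau}.$$
For every fixed $V$ this is an unbiased estimate of $\mu_{z_i}V$. It never examines the next states and never learns $i$. In exchange, about half of its weights are negative and its $\ell_1$ norm is about $\sqrt m$.

A probability distribution on the same $K$ points cannot hedge in this way. A draw from it carries at most $\log_2 K$ bits about $z$, so it depends noticeably on few coordinates. An accurate model must depend on $z_i$ whenever some value function separates $\mu_+$ from $\mu_-$. If $\mu_+=\mu_-$, the learner has no information about $i$. By measuring how the model depends on $z_i$, we can therefore tell these cases apart *without finding the separating function*.

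With two actions, value functions include the absolute values of linear functions, and by (1) these express halfspaces. Hence a learner of valid models detects whether some halfspace separates two distributions. The remaining difficulty is that a model may generate states it has never seen, or latent states that do not exist. Section 5 handles both.

## 4 Algorithm and main result

Algorithm 1 first builds a least-squares model $\hat P$ that is contracted to zero outside a well-explored set $Z_h$. This is a hard-threshold form of the contraction of Cassel and Rosenberg (2024). It then turns each signed measure into a distribution. The subroutine $\mathrm{Audit}(\Delta)$ uses a halfspace learner to find a function on which the signed measure $\Delta$ is large (Section 5.4).

> **Algorithm 1: Contracted least squares with projection**
>
> 1. **Input:** $\beta,\xi\in(0,1)$ and integers $K_0,K_1,T$.
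> 2. **For** each $h<H$, in a separate run with fresh episodes:
>    - Set $\Lambda_h\leftarrow I$. Throughout, $Z_h=\{(x,a):\|\phi(x,a)\|_{\Lambda_h^{-1}}\le\beta\}$.
>    - **Repeat:** Run LSVI-UCB from scratch for $K_0$ episodes with reward $\mathbb 1[(x_h,a_h)\notin Z_h]$. Play the uniform mixture of its policies for up to $K_1$ more episodes. At the first of these with $(x_h,a_h)\notin Z_h$, store $(\phi^\tau,y^\tau)=(\phi(x_h,a_h),x_{h+1})$ and add $\phi^\tau(\phi^\tau)^\top$ to $\Lambda_h$. If there is none, end the run.
>    - Define $\hat P_h(\cdot\mid x,a)=\mathbb 1_{Z_h}(x,a)\sum_\tau\phi(x,a)^\top\Lambda_h^{-1}\phi^\tau\,\delta_{y^\tau}$.
> 3. Define $\tilde P_h(\cdot\mid x,a)$ for $(x,a)\in Z_h$ as follows. Let $\nu=\hat P_h(\cdot\mid x,a)$ and let $q_1$ be uniform on the states stored in run $h$. **For** $t=1,\dots,T$:
>    - Set $g_t\leftarrow\mathrm{Audit}(\nu-q_t)$. If $(\nu-q_t)g_t\le2\xi$, return $q_t$.
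>    - Set $q_{t+1}(y)\propto q_t(y)(1+\xi g_t(y)/2)$.
>
>    If nothing is returned, or if $(x,a)\notin Z_h$, use the zero measure.

The guarantee for the signed model follows from standard arguments, given in Appendix A. We record it as the baseline.

**Proposition 1.** *Steps 1–2 run in polynomial time and give a listed model of mass $O(\sqrt{d\log(dH/\epsilon\delta)})$. Fix a loss, a policy $\pi$ and a function $V:\mathcal X\to[-1,1]$. With probability $1-\delta$, the plug-in policy is $\epsilon$-optimal, the value of $\pi$ computed in $\hat P$ is $\epsilon$-accurate, and $\mathbb E_\pi|(\hat P_h-P_h)V|\le\epsilon$ for all $h$.*

Our main result characterizes when the negative weights can be removed, or even substantially reduced.

**Theorem 2.** *Assume that one-way functions exist, and fix $\alpha\in(0,1/2]$. For linear MDPs with two actions, the following are equivalent.*

- *(a) Halfspaces are agnostically learnable.*
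- *(b) Some efficient planning learner outputs valid models.*
- *(c) Some efficient planning learner outputs models of mass $d^{1/2-\alpha}$.*
- *(d) There is an efficient learner for value equivalence.*

*Each of (b)–(d) implies (a) even if the learner has generative access and handles only $H=3$. Conversely, (a) implies (b)–(d) for any constant number of actions, with one output serving all tasks simultaneously. For listed models, (a)–(c) are equivalent without any assumption.*

**Theorem 3.** *Under LPN, statements (a)–(d) are false. Moreover, the following hold already for two actions and $H=3$.*

1. *There is no efficient learner for simulation.*
2. *Fix $\alpha>0$. No polynomial-time estimator maps the first $k-1$ trajectories of the uniform policy $\pi$ to a valid model $\hat P^k$ and bonuses $b^k$ such that, for every linear MDP, linear loss and $K$, with probability $0.95$,*
$$|(\hat P^k_h-P_h)V^\star_{h+1}|\le b_h^k\ \text{ for all }k,h,\qquad \sum_{k\le K}\sum_{h<H}\mathbb E_\pi\,b_h^k(x_h,a_h)\le\mathrm{poly}(d,H)\,K^{1-\alpha}.$$

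**Discussion.** The two conditions in the last display are what the tabular analysis of optimism asks of an estimator. So that analysis cannot be transferred to linear MDPs by replacing least squares with an efficient valid estimator. Several points delimit the results.

- The barrier is purely computational. With exhaustive search in Audit, Algorithm 1 still uses polynomially many episodes.
- For valid models, the proof gives hardness at accuracy $\epsilon=d^{-\alpha}$ for every constant $\alpha>0$. With two actions and constant $H$, constant accuracy is achievable in polynomial time (Appendix A.2).
- Models are learned before the task is known. We do not rule out fitting a new model to each loss.
- For simulation we prove hardness only, and only without generative access.

## 5 Analysis

Sections 5.1–5.3 prove (c)⇒(a) and (d)⇒(a). Section 5.4 proves (a)⇒(b) and (a)⇒(d), and (b)⇒(c) is immediate. We take $n$ to be sufficiently large, since smaller inputs can be padded.

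### 5.1 Tracing a hidden coordinate

We first show that a measure with small support and small mass depends weakly on a typical coordinate.

**Lemma 4.** *Let $R:\{\pm1\}^m\to\mathbb R^N$ satisfy $\|R(z)\|_1\le B$ for all $z$, and let $I_j=\|\mathbb E_z[z_jR(z)]\|_1$ for uniform $z$. Then $\frac1m\sum_jI_j\le B\sqrt{2\log(2N)/m}$.*

**Proof.** Let $s_{ju}$ be the sign of $\mathbb E[z_jR_u(z)]$. By the sub-Gaussian maximal inequality,
$$\sum_jI_j=\mathbb E\sum_uR_u(z)\sum_js_{ju}z_j\le B\,\mathbb E\max_u\Big|\sum_js_{ju}z_j\Big|\le B\sqrt{2m\log(2N)}.\qquad\blacksquare$$

Call distributions $D_+,D_-$ on $\{0,1\}^n$ *separated* if $|D_+f-D_-f|\ge1/n$ for some $f\in\mathcal H_n$. By (1), there is then an integer affine form $L$ of weight at most $n+1$ with
$$\big|\,D_+|L|-D_-|L|\,\big|\ge\frac1{2n}.\tag{2}$$

Fix a signature scheme for $n$-bit messages (Fact 11). Write $\mathrm{msg}(y)=u$ if $y$ consists of $u$ and an accepted signature of $u$, and $\mathrm{msg}(y)=\bot$ otherwise. The oracle $\mathcal O_i$ answers a query $v\in\{\pm1\}^m$ with a fresh signed sample from $D_{v_i}$.

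A *responder* is a randomized circuit that maps $z\in\{\pm1\}^m$ to a pair $(y,\omega)$ with $|\omega|\le B:=n^{-8}\sqrt m$. Its *signal* is
$$\max_G\big|\mathbb E[z_i\,\omega\,G(\mathrm{msg}(y))]\big|,$$
where $z$ is uniform and $G$ ranges over maps $\{0,1\}^n\cup\{\bot\}\to[-1,1]$.

**Lemma 5 (Tracing).** *Let $m=\mathrm{poly}(n)$. Suppose that a polynomial-time procedure outputs a responder when given the verification key and access to $\mathcal O_i$, but not $i$. Suppose also that for every separated pair, key and $i$, the signal is at least $n^{-5}$ with probability $0.8$. Then halfspaces are agnostically learnable.*

**Proof.** We first build a tester that distinguishes separated pairs from equal pairs. It generates keys, draws $i$ uniformly, and runs the procedure, implementing $\mathcal O_i$ with its own samples. Let $U$ be the set of messages it signs, and define
$$R_u(z)=\mathbb E\big[\omega\,\mathbb 1[\mathrm{msg}(y)=u]\mid z\big],\qquad u\in U\cup\{\bot\}.$$
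Both $|U|$ and $B$ are polynomial. By Hoeffding's inequality, polynomially many calls to the responder estimate $I_i$ to within $n^{-6}$ with probability $1-o(1)$. The tester reports "separated" if the estimate is at least $3n^{-6}$.

Suppose $D_+=D_-$. The oracle does not depend on $i$, so $(U,R)$ is independent of $i$. Lemma 4 gives $\mathbb E I_i=O(n^{-8}\sqrt{\log n})$. Thus $I_i\le n^{-6}$ with probability $1-o(1)$, and the tester is correct with probability $1-o(1)$.

Suppose the pair is separated. Let $q$ be the probability, for the responder produced, that $\mathrm{msg}(y)\notin U\cup\{\bot\}$. Such an output is a forgery. Once the samples from $D_\pm$ are hard-wired, the experiment is a polynomial-size chosen-message attack. Hence $\mathbb Eq$ is negligible, uniformly over $D_\pm$, and $Bq\le n^{-6}$ with probability $1-o(1)$. The signal is at most $I_i+Bq$. So $I_i\ge n^{-5}-n^{-6}\ge4n^{-6}$, and the tester is correct, with probability $0.8-o(1)$.

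By Fact 12, it remains to distinguish samples with $\max_{f\in\mathcal H_n}\mathbb E[\sigma f(u)]\ge\gamma:=1/(4n)$ from samples with independent uniform labels. Estimate $\mathbb E\sigma$ to within $\gamma/4$, and report correlation if the estimate exceeds $\gamma/4$ in absolute value. Otherwise $|\mathbb E\sigma|\le\gamma/2$, and we can sample the conditional laws $D_\pm$ of $u$ given $\sigma=\pm1$ by rejection. They are equal if the labels are independent. In the correlated case, the identity
$$\mathbb E[\sigma f]=\tfrac12(D_+f-D_-f)+\tfrac12(\mathbb E\sigma)(D_+f+D_-f)$$
gives $D_+f-D_-f\ge\gamma$. The tester with parameter $4n$ distinguishes the two cases. ∎

If the responder comes with a list of its possible outputs, use empty signatures and let $U$ be the messages on the list. Then $q=0$, and the lemma needs no assumption.

### 5.2 Planning

We embed $\mathcal O_i$ in a linear MDP with $H=3$ and actions $\pm1$. For a large integer constant $C$, set
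$$\rho=2n^C,\qquad m=\rho^2/2-2,\qquad d=2\rho^2 .$$
The states are $x_1$, the *contexts* $z\in\{\pm1\}^m$, and a set of *tokens*. Each token $x$ has a vector $\mathrm{tag}(x)$ of dimension at most $m$ and norm at most $1/\sqrt2$. Other states have tag $0$. At contexts let $v(z,a)=(a,az)$, indexed by $0,\dots,m$, and elsewhere let $v=(1,\dots,1)$. Define
$$\phi(x,a)=\big(\rho^{-1}(1,v(x,a)),\ a\cdot\mathrm{tag}(x),\ 0,\dots,0\big)\in\mathbb R^d .$$
The kernel $P_1$ is uniform over contexts. For distributions $\mu_\pm$ over tokens, let
$$P_2(\cdot\mid x,a)=\mu_{v_i(x,a)}=\tfrac12(\mu_++\mu_-)+\tfrac12v_i(x,a)(\mu_+-\mu_-).$$
We have $\|\phi\|\le1$. Each $\psi_h$ has at most two nonzero coordinates, each of $\ell_1$ norm at most $\rho$. So this is a linear MDP, and its feature map does not depend on $i$.

For $|t|\le1$ and $\|w\|\le1/2$, the loss
$$\ell_1=0,\qquad\ell_2=\tfrac12(1-tv_0),\qquad\ell_3=\tfrac12-a\langle w,\mathrm{tag}(x)\rangle\tag{3}$$
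is linear. In the MDP and in every model, the value at step 3 is $F=\frac12-|\langle w,\mathrm{tag}\rangle|\in[0,\frac12]$.

**Lemma 6.** *Statement (c) implies (a).*

**Proof.** Tokens are pairs of a message and a purported signature. Set $\mathrm{tag}(y)=(1,u)/(n+1)$ if $\mathrm{msg}(y)=u\neq\bot$, and $\mathrm{tag}(y)=0$ otherwise. Let $\mu_\pm$ be the law of a signed sample from $D_\pm$. The verification key determines $\phi$, and $\mathcal O_i$ implements generative access.

Let $c=d^{1/2-\alpha}$ and run the learner with $\epsilon=n^{-9}/\lceil c\rceil$ and $\delta=0.1$. On input $z$, the responder draws a uniform action $a$, obtains $(y,\omega)$ from the model at $(2,z,a)$, and outputs $(y,2a\omega)$. It represents the signed measure
$$\nu_z=\hat P_2(\cdot\mid z,+1)-\hat P_2(\cdot\mid z,-1).$$
Its weights are at most $2c\le B$ once $C\ge5/\alpha$.

Suppose the pair is separated. Let $w$ be the coefficient vector of the form $L$ in (2), divided by $2(n+1)$. Then $F(y)$ depends only on $\mathrm{msg}(y)$, and $\Gamma=\mu_+F-\mu_-F$ satisfies
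$$|\Gamma|\ge\frac1{4n(n+1)^2}\ge n^{-4}.$$
Under loss (3),
$$Q_2^\star(z,+1)-Q_2^\star(z,-1)=z_i\Gamma-t,\qquad \hat Q_2(z,+1)-\hat Q_2(z,-1)=\nu_zF-t .$$
With probability $0.8$, the plug-in policy is $\epsilon$-optimal for both $t=\Gamma/2$ and $t=-\Gamma/2$.

Call $z$ *bad* if $z_i\nu_zF/\Gamma<1/2$. For a bad $z$ and $t=z_i\Gamma/2$, the two differences above have strictly opposite signs, so the plug-in policy loses $|\Gamma|/2$ at $z$. The bad contexts therefore have probability at most $4\epsilon/|\Gamma|$. Since $|\nu_zF|\le c$,
$$\big|\mathbb E[z_i\,\nu_zF]\big|\ge\frac{|\Gamma|}2-\frac{4\epsilon}{|\Gamma|}\Big(c+\frac{|\Gamma|}2\Big)\ge\frac{n^{-4}}2-8n^{-5}\ge n^{-5}.$$
Lemma 5 applies. If the model is listed, then so is the responder. ∎

### 5.3 Latent models

A latent model outputs features directly, so a signature check inside $\phi$ does not restrain it. We enforce the check through value functions instead. The feature map in this instance involves no cryptography.

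**Lemma 7.** *Statement (d) implies (a).*

**Proof.** Write verification under the given key as a NAND circuit with $n'=\mathrm{poly}(n)$ wires. Tokens are now all strings $y\in\{0,1\}^{n'}$, with $\mathrm{tag}(y)=(1,y)/(n'+1)$. Let $\mu_\pm$ be the law of the wire values on a signed sample from $D_\pm$.

Introduce a variable $y_0$ and the following linear forms $\lambda$ on $\mathbb R^{n'+1}$:

- $y_j$ for each wire $j$;
- $y_j+y_{j'}+2y_k-2y_0$ for each gate $k=\mathrm{NAND}(j,j')$;
- $2y_{\rm out}-y_0$ for the output wire.

When $y_0=1$, all these forms lie in $\{0,1\}$ exactly when the wires describe an accepting computation. Define
$$\Pi(y)=\sum_\lambda\min\{|\lambda(y)|,\,|y_0-\lambda(y)|\}\ge0 .$$
This vanishes at $(1,y)$ for every token $y$ in the support of $\mu_\pm$. The identity $\min\{|p|,|q|\}=|p|+|q|-\frac12|p+q|-\frac12|p-q|$ writes $\Pi$ as a combination of $O(n')$ absolute values of linear forms, with all coefficients bounded by a constant.

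Given a latent state $(\phi'_+,\phi'_-)$, let $y$ be the tag block of $\frac{n'+1}2(\phi'_+-\phi'_-)$. For $w$ supported on that block,
$$\min_aw^\top\phi'_a+\min_a(-w)^\top\phi'_a=-\frac{2}{n'+1}|w^\top y| .$$
Write $\hat{\mathbb E}_z$ for expectation over the latent state at $(2,z,+1)$, and $\mathbb E^\star_z$ for expectation over the true next token. For any linear form $\lambda$, value equivalence for the uniform policy and $w=\pm\lambda/\|\lambda\|$ gives
$$\mathbb E_z\Big|\hat{\mathbb E}_z|\lambda(y)|-\mathbb E^\star_z|\lambda(y)|\Big|\le2(n'+1)\|\lambda\|\epsilon .\tag{4}$$
Suppose the pair is separated, and view $L$ from (2) as a linear form in $y_0$ and the message wires. For a suitable inverse polynomial $\delta$, with probability $0.8$ inequality (4) holds for $L$ and for all forms in the expansion of $\Pi$. In particular, $\mathbb E_z\hat{\mathbb E}_z\Pi\le\mathrm{poly}(n)\,\epsilon$.

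The responder rounds $y$ by choosing $\hat y_j\in\{0,1\}$ to minimize $|y_j-y_0\hat y_j|$. It outputs the input wires of $\hat y$, with weight $\omega=|y_0|$ if $\hat y$ is an accepting computation and $\omega=0$ otherwise. We have $\omega\le n'+1\le B$ for large $C$.

The wire forms give $\|y-y_0(1,\hat y)\|_1\le\Pi(y)$. If $\hat y$ is not accepting, some $\lambda(1,\hat y)$ is an integer outside $\{0,1\}$. Then $y_0\lambda(1,\hat y)$ is at distance at least $|y_0|$ from $\{0,y_0\}$ and within $2\Pi(y)$ of $\lambda(y)$, so $|y_0|\le3\Pi(y)$. In either case, with $u$ the message in $\hat y$,
$$\big|\,|L(y)|-\omega|L(u)|\,\big|\le4(n+1)\Pi(y).$$
Take $G=|L|/(n+1)$ and $G(\bot)=0$. By (2) and (4), the signal is at least
$$\frac{\big|D_+|L|-D_-|L|\big|}{2(n+1)}-\mathrm{poly}(n)\,\epsilon\ge n^{-5}$$
for a suitable inverse polynomial $\epsilon$. Lemma 5 applies. ∎

### 5.4 From halfspaces to valid models

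Assume (a), and let $A=|\mathcal A|$ be constant. Set
$$\zeta=\frac{\epsilon}{3H^2},\qquad r=\Big\lceil\frac{16Hd^{3/2}}\zeta\Big\rceil,\qquad W=(3r^3)^A,\qquad\xi=\frac\zeta{16HW}.$$
By Lemma 10, each run stores at most $N$ states and $\hat P$ has mass $\kappa$. Set $T=\lceil4\xi^{-2}\log N\rceil$.

Fix $h$, and let $\bar\phi=\mathbb 1_{Z_{h+1}}\phi$, where $Z_H=\emptyset$. Round every coordinate of $(\phi(x,a),\bar\phi(x,a))_a$ toward zero to a multiple $j/r$, and encode it by $2r$ bits of which $j+r$ are ones. Pad the result to a string $u(x)$ of length $n=\lceil\max\{4dAr,\,2W,\,(\kappa+1)/\xi\}\rceil$. Through $u$, we regard functions on $\{0,1\}^n$ as functions on states.

$\mathrm{Audit}(\Delta)$ runs the halfspace learner on examples $(u(y),\operatorname{sign}\Delta(y))$ with $y\sim|\Delta|/\|\Delta\|_1$. If $\Delta=0$ it returns a constant. Since $\|\Delta\|_1\le\kappa+1$, a successful call returns $g$ with
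$$\Delta g\ge\max_{f\in\mathcal H_n}\Delta f-\xi .\tag{5}$$
Let $\mathcal V_h$ contain $\mathcal H_n$ and all functions $\min\{\bar g,M\}$, where $\bar g$ is an average of $T$ possible outputs of Audit and $M\in\{-1,-1+2/T,\dots,1\}$. Appendix A shows that, for an inverse polynomial $\beta$, the following *good event* has probability $1-\delta$:

- $E_1$: $\Pr_\pi[(x_h,a_h)\notin Z_h]\le\zeta$ for all $\pi$ and $h<H$.
- $E_2$: $|(\hat P_h-P_h)V|\le\xi$ on $Z_h$, for all $h<H$ and $V\in\mathcal V_h$.
- $E_3$: inequality (5) holds in every call, for every query $(h,x,a)$.

**Lemma 8 (Projection).** *On the good event, step 3 returns a distribution for every $(x,a)\in Z_h$, and $|(\tilde P_h-P_h)f|\le4\xi$ on $Z_h$ for all $f\in\mathcal H_n$.*

**Proof.** Applying $E_2$ to the constant function shows that the set $Y$ of stored states is nonempty. Suppose that no round returns. Let $\bar g=\frac1T\sum_tg_t$ and $M=\max_{y\in Y}\bar g(y)$. By Fact 13,
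$$\nu\bar g>\frac1T\sum_tq_tg_t+2\xi\ge M+\xi .$$
But $\nu$ is supported on $Y$, and the true kernel is a probability measure. So $E_2$ gives
$$\nu\bar g=\nu\min\{\bar g,M\}\le P_h\min\{\bar g,M\}(x,a)+\xi\le M+\xi,$$
a contradiction. When round $t$ returns, (5) gives $(\nu-q_t)f\le3\xi$ for all $f\in\mathcal H_n$. The class is closed under negation, and $E_2$ completes the proof. ∎

**Lemma 9 (Backups).** *Let $V(x)=\min_a[\phi(x,a)^\top w+\bar\phi(x,a)^\top w']$, where $\|w\|,\|w'\|\le H\sqrt d$ and $\|V\|_\infty\le H$. On the good event, $|(\tilde P_h-P_h)V|\le\zeta$ on $Z_h$.*

**Proof.** Round $w$ and $w'$ in the same way as the features. The expression for each action changes by at most $4Hd^{3/2}/r\le\zeta/4$. It becomes $L_a(u(x))/r^2$, where $L_a$ is an integer affine form of weight at most $6Hd^{3/2}r^2\le r^3$.

Number the actions from $0$ and let $L=\sum_a(3r^3)^aL_a$. This form has weight at most $W$, and its value determines every $L_a$. Hence $V$ is within $\zeta/4$ of $g(L)$ for some $g:\mathbb Z\to[-H,H]$, and
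$$g(L)=g(-W)+\sum_{j=-W}^{W-1}\big(g(j+1)-g(j)\big)\frac{1+f_{L-j}}2 .$$
Constants cancel in a difference of probability measures. Lemma 8 therefore bounds the error by $\zeta/2+2W\cdot H\cdot4\xi=\zeta$. ∎

**Proof of (a)⇒(b),(d).** Fix any linear loss. Let bars denote values under the contracted kernel $\bar P_h=\mathbb 1_{Z_h}P_h$. Contraction can only lower values (Cassel and Rosenberg, 2024), and it affects only trajectories that leave some $Z_h$. By $E_1$, for all $\pi$,
$$\bar V_1^\pi(x_1)\le V_1^\pi(x_1)\le\bar V_1^\pi(x_1)+H^2\zeta .\tag{6}$$
Lemma 9 applies to $\bar V_{h+1}^\star$, so $|(\tilde P_h-\bar P_h)\bar V^\star_{h+1}|\le\zeta$ everywhere. Since $\tilde P$ is valid, backward induction shows that its optimal Q-values are within $H\zeta$ of $\bar Q^\star$. The plug-in policy thus loses at most $2H\zeta$ per step in the contracted MDP. By (6), its true suboptimality is at most $3H^2\zeta=\epsilon$. This proves (b).

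For (d), output the features of a state drawn from $\tilde P_h$, and output zero vectors outside $Z_h$. By Lemma 9 and $E_1$, the error is at most $2\zeta\le\epsilon$ for every task. ∎

## Appendix A: Analysis

### A.1 The good event

**Lemma 10.** *Each run stores at most $N=4d\beta^{-2}\log(4d\beta^{-2})$ states, and $\hat P$ has mass $\kappa=\sqrt{2d\log(1+N)}$. Let each $\mathcal V_h$ be a class of at most $J$ functions into $[-1,1]$ that depends on the data only through runs $h'>h$. Suppose that*
$$3\beta\sqrt{d\log(6dHJ/\delta)}\le\xi .\tag{7}$$
*Then $E_1\cap E_2$ has probability at least $1-2\delta/3$, for $K_0,K_1$ polynomial in $d,H,1/\zeta,\log(N/\delta)$.*

**Proof.** Suppose a run stores $k$ states. Each stored feature had norm above $\beta$ with respect to the current $\Lambda_h^{-1}$. The elliptical potential bound (Fact 14) gives $k\beta^2\le2d\log(1+k)$, and so $k\le N$. On $Z_h$, the weights of $\hat P_h$ have Euclidean norm at most $\beta$. Their $\ell_1$ norm is therefore at most $\beta\sqrt k\le\kappa$.

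The exploration reward and the dynamics are linear in $\frac12(\phi,1-\mathbb 1_{Z_h})$. The norm conditions hold after padding this vector to dimension $4d$. By Fact 14, we can choose $K_0$ so that every mixture is $\zeta/2$-optimal, except with total probability $\delta/6$. If some policy leaves $Z_h$ with probability above $\zeta$, the mixture does so with probability above $\zeta/2$. The run then ends at this repetition with probability at most $e^{-\zeta K_1/2}$. A union bound over at most $H(N+1)$ repetitions gives $E_1$ with probability $1-\delta/3$.

Exploration never uses the stored next states. Conditioned on the stored features of run $h$ and on all other runs, the states $y^\tau$ are thus independent with laws $(\phi^\tau)^\top\psi_h$. For $V\in\mathcal V_h$ let $\eta_\tau=V(y^\tau)-(\phi^\tau)^\top\psi_hV$. On $Z_h$,
$$|(\hat P_h-P_h)V|=\Big|\phi^\top\Lambda_h^{-1}\Big(\sum_\tau\phi^\tau\eta_\tau-\psi_hV\Big)\Big|\le\beta\Big(\Big\|\sum_\tau\Lambda_h^{-1/2}\phi^\tau\eta_\tau\Big\|+\sqrt d\Big).$$
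In each coordinate of the last sum, the squared coefficients of the $\eta_\tau$ total at most one. By Hoeffding's inequality, with probability $1-\delta/3$ every coordinate is at most $\sqrt{2\log(6dHJ/\delta)}$ in absolute value, for all $h$ and $V$. Now (7) gives $E_2$. ∎

In Section 5.4, Audit outputs circuits of size $\mathrm{poly}(n)$. Hence $\log J\le T\cdot\mathrm{poly}(n)$, which is polynomial in $d,H,1/\epsilon$ and $\log(1/\beta)$. So (7) holds for an inverse polynomial $\beta$.

For $E_3$, repeat the halfspace learner $O(\log(|\mathcal X|AHT/\delta))$ times per call and keep the best output. Draw the coins of each round once and store them in the model, so that $\tilde P$ is a fixed kernel. The input of a round is independent of that round's coins. A union bound over queries and rounds gives $E_3$ with probability $1-\delta/3$.

### A.2 The signed model and constant accuracy

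**Proof of Proposition 1.** Take $\zeta=\epsilon/(3H^2)$ and $\xi=\zeta/(2H)$. Let $\mathcal V_h$ contain $V$, together with $\hat V_{h+1}$ and the model's value function $\hat V^\pi_{h+1}$, each of the last two divided by its supremum norm if nonzero. These depend only on later runs, so Lemma 10 applies with $J=3$.

Backward induction shows that $\hat V_h$ is within $(H-h)\zeta$ of both $\bar V_h^\star$ and $\bar V_h^{\hat\pi}$, and that $\hat V_h^\pi$ is within $(H-h)\zeta$ of $\bar V_h^\pi$. Indeed, the hypothesis at $h+1$ bounds the estimates by $2H$, so the next backup adds error at most $2H\xi=\zeta$. The first two claims follow from (6). The third error is at most $\xi+\zeta\le\epsilon$. ∎

**Constant accuracy.** With two actions, a minimum is a linear term minus an absolute value. By Jackson's theorem, the rounded version of $\bar V^\star_{h+1}$ in Lemma 9 is within $\zeta/8$ of a polynomial of degree $k=O(H/\zeta)$ in the unpadded bits of $u(x)$. Its coefficients have absolute sum $(dH/\epsilon)^{O(k)}$, and its monomials are conjunctions. Replace $\mathcal H_n$ by the $\pm1$ versions of these conjunctions and their negations, audit by enumeration, and take $\xi=(dH/\epsilon)^{-O(k)}$. The proof of (b) then gives a valid model unconditionally, in time $(dH/\epsilon)^{O(H^3/\epsilon)}$ times a polynomial.

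### A.3 Proof of Theorem 3

Let $\chi$ be the $\pm1$-valued parity on $\{0,1\}^n$ indexed by $(s,1)$. An LPN sample has density $1+\chi/2$ with respect to the uniform law, and flipping its last bit gives density $1-\chi/2$. Call these laws $D_+$ and $D_-$. If $S(u)$ is the integer sum of the bits in the parity, then
$$\chi=1+\sum_{j=0}^{n-1}(-1)^{j+1}(1+f_{S-j}).\tag{8}$$

**Failure of (a)–(d).** The link between halfspaces and noisy parities is standard (Kalai et al., 2008). Since $D_+\chi-D_-\chi=1$, some $f_{S-j}$ has gap at least $1/n$. Draw $\sigma$ uniformly and $u\sim D_\sigma$. A halfspace learner with parameter $4n$ would find a hypothesis with correlation at least $1/(4n)$. This can be checked on fresh samples and is impossible for uniform samples. So (a) fails, and Theorem 2 rules out (b)–(d).

**Simulation.** Use the MDP of Lemma 6 with these $D_\pm$, random keys and uniform $i$. Consider the linear policies that take a fixed action at step 1, maximize $v_i$ at step 2, and act greedily for loss (3) with $t=0$ at step 3. They all induce the same law of $x_3$. Their values determine $\mathbb E|L(\mathrm{msg}(x_3))|$ for integer forms $L$, where every function is set to $0$ at $\bot$.

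By (1) and (8), $O(n)$ such tasks determine $\mathbb E\chi(\mathrm{msg}(x_3))$, whose true value is $1/2$. For suitable inverse polynomial $\epsilon$ and $\delta$, the simulator gives at least $0.49$ with probability $0.9$. Averaging over the whole experiment,
$$\mathbb E\,\chi(\mathrm{msg}(x_3))\ge0.9\cdot0.49-0.1>1/3 .\tag{9}$$

In training episode $\tau\le K$, let $z^\tau$ be the context, $a^\tau$ the action taken there, $u^\tau$ the message, and $\sigma^\tau=a^\tau z_i^\tau$. Let $G_\tau$ indicate that $\tau$ is the first index with $u^\tau=\mathrm{msg}(x_3)$. By unforgeability, the left side of (9) equals $\sum_\tau\mathbb E[G_\tau\chi(u^\tau)]+o(1)$.

Let $\mathbb E_\tau$ denote the experiment in which $u^\tau$ alone is drawn uniformly. The likelihood ratio is $1+\sigma^\tau\chi(u^\tau)/2$, so
$$\mathbb E\big[G_\tau(\chi(u^\tau)-\sigma^\tau/2)\big]=\tfrac34\mathbb E_\tau[G_\tau\chi(u^\tau)]=\tfrac32\big(\mathbb E[G_\tau\sigma^\tau]-\mathbb E_\tau[G_\tau\sigma^\tau]\big).$$
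The quantity $G_\tau\sigma^\tau$ can be computed without $s$. By LPN, both experiments are indistinguishable from the experiment $\mathbb E_0$ in which all messages are uniform. The right side is therefore negligible, and the left side of (9) equals $\frac12\mathbb E_0\sum_\tau G_\tau\sigma^\tau+o(1)$.

Under $\mathbb E_0$, the index $i$ is independent of the training data, the simulator and its coins. Fix these. The simulator then has only two possible values of $x_3$, one for each action at step 2. Hence $\sum_\tau G_\tau\sigma^\tau\le\max\{p_i,p'_i\}$, where each of $p,p'$ is either $0$ or some $a^\tau z^\tau$.

The contexts are independent and uniform. For any fixed choice of the indices and of one sign per index, $\frac1m\sum_j\max\{p_j,p'_j\}$ has mean at most $1/2$. By Hoeffding's inequality, all $O(K^2)$ such averages are at most $1/2+o(1)$ with probability $1-o(1)$. The left side of (9) is thus at most $1/4+o(1)$, a contradiction.

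**Estimators with bonuses.** Run the uniform policy in the MDP of Lemma 6, and output $\hat P^k$ for a uniform $k\le K$. For a large enough polynomial $K$, Markov's inequality gives $\mathbb E_\pi|(\hat P_2^k-P_2)F|\le n^{-5}$ with probability $0.9$. Then $\mathbb E_z|\nu_zF-z_i\Gamma|\le2n^{-5}$. The responder of Lemma 6 has signal at least $n^{-4}-2n^{-5}\ge n^{-5}$. Lemma 5 gives (a), contradicting LPN. ∎

## Appendix B: Technical tools

**Fact 11 (Rompel, 1990; Goldreich, 2004, Section 6.4).** If one-way functions exist, there is a polynomial-time stateless signature scheme that always accepts honest signatures and has the following property. A polynomial-size circuit with the verification key and a signing oracle signs a new message with only negligible probability.

**Fact 12 (Kothari and Livni, 2018).** Suppose that, for every marginal distribution, a time-$T$ algorithm distinguishes with probability $2/3$ between samples with $\max_{f\in\mathcal C}\mathbb E[\sigma f(u)]\ge\gamma$ and samples with independent uniform labels. Then a black-box reduction finds, in time $\mathrm{poly}(T,1/\gamma)$ and with probability $3/4$, a hypothesis whose classification error is within $2\gamma$ of the best in $\mathcal C$.

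**Fact 13 (Arora et al., 2012).** Let $g_t:Y\to[-1,1]$ be arbitrary, let $\eta\le1/2$, let $q_1$ be uniform, and let $q_{t+1}\propto q_t(1+\eta g_t)$. Then
$$\sum_{t\le T}q_tg_t\ge\max_y\sum_{t\le T}g_t(y)-\eta T-\frac{\log|Y|}{\eta}.$$

**Fact 14 (Jin et al., 2020).** In a linear MDP with linear rewards in $[0,1]$, LSVI-UCB runs in polynomial time and has regret $O(\sqrt{d^3H^4K}\log(dHK/\delta))$ over $K$ episodes, with probability $1-\delta$. Also, if $\|\phi^\tau\|\le1$ and $\Lambda^\tau=I+\sum_{j<\tau}\phi^j(\phi^j)^\top$, then
$$\sum_{\tau\le k}\|\phi^\tau\|^2_{(\Lambda^\tau)^{-1}}\le2d\log(1+k).$$
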